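# Gaussian Overlaps of Individual Eigenvectors of Deformed Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bulk eigenvectors of $B=A+\sum_{l\le r}\theta_lu_lu_l^T$, where $A$ is a real symmetric $N\times N$ noise matrix and the $u_l$ are random unit vectors. For rank one and sub-Gaussian Wigner noise, Haddadi and Amini found that the mean squared overlap between the signal and an eigenvector at energy $x$ is asymptotically $N^{-1}(1-\theta x+\theta^2)^{-1}$. We determine the joint limit law of the individual overlaps at a fixed energy. They are independent Gaussians, independent also of the nearby eigenvalues, with variances $N^{-1}|1+\theta_lm|^{-2}$, where $m$ is the local value of the Stieltjes transform. For Wigner noise with i.i.d. entries, finite variance suffices. If the rank tends to infinity, however slowly, the law holds for every noise matrix, even a deterministic one, whose spectrum is regular on the scale $r/N$. Neither the growth of the rank nor this scale can be relaxed. The proof combines an exact identity for an isospectral flow with Stein's method.

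**Index Terms:** Random matrix, Wigner matrix, eigenvector, low-rank deformation, Porter–Thomas law, Stein's method.

## I. Introduction

Suppose that a signal $\theta uu^T$ is observed in noise as $B=A+\theta uu^T$, with $A$ a normalized Wigner matrix. For $\theta>1$ the top eigenvector of $B$ carries a fraction $1-\theta^{-2}$ of the energy of $u$ [2]. The remaining energy, which is all of it when $0<\theta\le1$, is shared among the bulk eigenvectors. Haddadi and Amini [1] found that an eigenvector with eigenvalue $x\in(-2,2)$ receives on average $p(x;\theta)/N$, where
$$p(x;\theta)=\frac1{1-\theta x+\theta^2}.\tag1$$

The individual overlaps scatter widely around this mean. This raises two questions: what is their distribution, and which properties of the noise produce it?

We show that for Wigner noise the overlaps of consecutive eigenvectors at energy $x$ are asymptotically independent Gaussians of variance $p(x;\theta)/N$. No moment beyond the second is required. We also show that the noise need not be random. If the signal has rank $r\to\infty$, its own randomness produces the same law, whatever the arrangement of the noise eigenvalues below the scale $r/N$. The two results have a common proof, because near a fixed energy each row of a Wigner matrix acts as one more signal component.

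Section II reviews earlier work and Section III states the results. The proofs are in the appendices.

## II. Prior Art

Our model is
$$B=A+\sum_{l=1}^r\theta_lu_lu_l^T.\tag2$$
Unless stated otherwise, the $u_l$ are uniform on $\mathbb S^{N-1}$, independent of each other and of $A$. The strengths are deterministic real numbers with $|\theta_l|\ge\theta_*>0$. Both $r$ and the $\theta_l$ may depend on $N$.

We call $A=W/\sqrt N$ a *Wigner matrix* if $W$ is real symmetric and:

(i) the $W_{ab}$, $a\le b$, are independent and centered;

(ii) $\mathbb EW_{ab}^2=1$ for $a<b$;

(iii) the $W_{ab}^2$, over all $a,b,N$, are uniformly integrable.

This class contains the symmetric sub-Gaussian ensembles of [1], and every ensemble with i.i.d. entries from a fixed law of mean zero and variance one.

**Theorem 1** ([1]). *Let $r=1$ and $\theta>0$, and let the $W_{ab}$ be symmetrically distributed and sub-Gaussian. The eigenvector $v(x)$ of $B$ with eigenvalue $x$ satisfies $N\,\mathbb E\langle v(x),u\rangle^2\to p(x;\theta)$.*

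The derivation in [1] computes moments and assumes that this conditional mean is smooth in $x$. Noiry proved a locally averaged form without that assumption.

**Theorem 2** ([3, Theorem 2]). *Let $r=1$, let the $W_{ab}$ be i.i.d. with all moments finite, and let $|x|<2$. If $N^{-1/2+\delta}\ll\varepsilon_N\ll1$ for some $\delta>0$, the average of $N\langle v_i,u\rangle^2$ over the eigenvalues within $\varepsilon_N$ of $x$ converges in probability to $p(x;\theta)$.*

The isotropic local law [4] reaches windows of width $N^{-1+\delta}$, which still contain many eigenvalues. For individual eigenvectors, Bogomolny [5] derived the Gaussian law with variance profile (1) for the Gaussian invariant ensembles. A chi-square limit near the edge of spiked covariance matrices is proved in [6]. The critical edge regime for Gaussian noise is treated in [7].

The main general tool in the bulk is the eigenvector moment flow of Bourgade and Yau [8]. Benigni [9] applied it to deformed matrices, and Marcinek and Yau [10] used it to prove joint normality. It needs a full-rank Gaussian component of variance at least $N^{-1+\delta}$. For Wigner matrices, these papers remove that component by comparison, assuming that all moments are finite. For random regular graphs, He, Huang and Wang [11] obtain Gaussian eigenvector entries, independent of the limiting eigenvalues, by an entropy method. We know of no earlier result giving the law of the individual overlaps in (2) under finite variance, or for deterministic noise and slowly growing rank.

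Several of our tools have earlier sources.

- Isospectral flows on finite-rank perturbations are classical in integrable systems [12]. Identities from a stationary flow are used in [11] to identify eigenvalue statistics.
- The control of overlaps by a trace containing two resolvents comes from [13].
- The self-consistent equation in Appendix D is that of Marchenko and Pastur [14].
- Local laws down to the eigenvalue spacing appear in [15] for sub-Gaussian entries.
- Limits of random Stieltjes transforms are treated as in [16], and small-ball bounds like (19) are known from [17].

## III. Main Results

Fix $x\in\mathbb R$ and label the eigenvalues of $B$ so that
$$\dots\le\lambda_{-1}<x\le\lambda_0\le\lambda_1\le\dots$$
Choose the orthonormal eigenbasis $(v_j)$ uniformly at random. For a simple spectrum this only assigns independent signs. Put $v(x)=v_0$, and set $v_j=0$ if $\lambda_j$ does not exist.

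Let $m$ be a point of the upper half-plane $\mathbb C^+$. For fixed $J$ and $k\le r$, define
$$\Lambda=\big(N(\lambda_j-x)\big)_{|j|\le J},\qquad \xi=\big(\sqrt N\,|1+\theta_lm|\,\langle v_j,u_l\rangle\big)_{|j|\le J,\ l\le k}.$$
We say that $B$ obeys the *Gaussian overlap law with value $m$* if, for all such $J$ and $k$, the vector $\Lambda$ is tight and
$$\mathbb E[\chi(\Lambda)f(\xi)]-\mathbb E\chi(\Lambda)\,\mathbb Ef(Z)\to0\tag3$$
for all bounded continuous $\chi$ and $f$. Here $Z$ is an array of independent standard Gaussians.

Let $m_{sc}$ be the Stieltjes transform of the semicircle law. Its boundary value $m_{sc}(x)=(-x+\mathrm i\sqrt{4-x^2})/2$ satisfies $|1+\theta m_{sc}(x)|^{-2}=p(x;\theta)$.

**Theorem 3.** *Let $A$ satisfy (i)–(iii), let $|x|<2$, and let $r$ and $\theta_1,\dots,\theta_r\ne0$ be fixed. Then $B$ obeys the Gaussian overlap law with value $m_{sc}(x)$. This remains true if $u_l=X_l/\|X_l\|$, where the entries of $X_1,\dots,X_r$ are i.i.d. from a fixed law of mean zero and variance one.*

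*If the $u_l$ are uniform and $\sup\mathbb E|W_{ab}|^q<\infty$ for some $q>2$, then also*
$$N\,\mathbb E\langle v_j,u_l\rangle^2\to p(x;\theta_l)\quad\text{for each fixed }j.\tag4$$

*Proof.* See Appendix A.

**Remark 4.** For $r=1$, the variable $N\langle v(x),u\rangle^2$ converges in law to $p(x;\theta)$ times a chi-square variable with one degree of freedom. This holds below, at and above the phase transition. Equation (4) gives the inverse law (1) for a single eigenvector, with no assumption of smoothness, symmetry or sub-Gaussian tails.

We now drop the Wigner assumption. Write $m_A(z)=N^{-1}\operatorname{Tr}(A-z)^{-1}$. We call $A$ *flat on the scale $\ell=\ell_N$, with value $m\in\mathbb C^+$*, if
$$m_A(x+\ell z/N)\to m\quad\text{in probability, for every }z\in\mathbb C^+.$$
This condition does not involve the eigenvectors of $A$. It is unaffected by moving any $o(\ell)$ eigenvalues arbitrarily.

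**Theorem 5.** *Let $A$ be any real symmetric matrix, deterministic or random, and let $r\to\infty$. Assume one of the following:*

*(a) $A$ is flat on the scale $r$ with value $m$;*

*(b) $B$ is flat on some integer scale $\ell\le r$, $\ell\to\infty$, with value $m$.*

*Then $B$ obeys the Gaussian overlap law with value $m$. If $A$ is deterministic and (a) holds, all joint moments of $\xi$ converge as well.*

*Proof.* See Appendix A.

**Remark 6.** Let $r\to\infty$ with $r=o(N)$. Condition (a) holds inside an equally spaced spectrum, and it holds for Wigner noise by Lemma 10 below. Thus the Gaussian law with profile (1) holds for Wigner noise at every rank $o(N)$.

Condition (b) concerns only the observed matrix. If $r\ge cN$, it suffices that the empirical spectral measure of $B$ converges weakly in probability to a fixed law whose Stieltjes transform tends to $m$ at $x$. One takes $\ell/N\to0$ slowly enough. This covers the general model of [14], with strengths bounded away from zero.

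**Remark 7.** Theorem 5 is sharp in two respects. Let $r=o(N)$ and $|x|<2$. Give $A$ the semicircle quantiles as eigenvalues, and then move $r+1$ of them to $x$. This matrix is flat on every scale $r\ll\ell\ll N$.

Some nonzero vector of $\ker(A-x)$ is orthogonal to all the $u_l$, so $\lambda_0=x$. The projections of the $u_l$ on this kernel are almost surely linearly independent. Projecting $(B-x)v_0=0$ on the kernel therefore gives $\langle v_0,u_l\rangle=0$ for every $l$.

Hence the scale $r$ cannot be replaced by any scale of larger order. For bounded $r$, even flatness on all scales $1\ll\ell\ll N$ is insufficient.

## Appendix A: Proof of Theorems 3 and 5

### A. Notation

Except in Lemma 10 and its proof, we replace $A,B,u_l$ by $N(A-x)$, $N(B-x)$, $\sqrt Nu_l$. Equation (2) keeps its form, and the energy becomes $0$. We call the model *spherical* if the $u_l$ are uniform on the sphere of radius $\sqrt N$, and *Gaussian* if they are standard Gaussian vectors. Put
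$$G=(B-z)^{-1},\quad s_B=\operatorname{Tr}G,\quad t_l=1/\theta_l,\quad w_l=\theta_lu_l,\quad y_{jl}=v_j^Tw_l,$$
$$h_l=-\frac1{t_l+m},\qquad H_{ll'}=w_l^TGw_{l'}-\theta_l\delta_{ll'}.$$
Then $c\le|h_l|\le C$ and $\xi_{jl}=\operatorname{sgn}(\theta_l)\,y_{jl}/|h_l|$. Flatness reads $s_A(\ell z)\to m$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|_F$ for the Frobenius norm. Imaginary parts of matrices are entrywise.

With $U=(u_1,\dots,u_r)$ and $T=\operatorname{diag}(t_l)$, we have
$$\begin{pmatrix}A-z&U\\U^T&-T\end{pmatrix}^{-1}=\begin{pmatrix}G&GUT^{-1}\\T^{-1}U^TG&H\end{pmatrix}.\tag5$$
Setting $M=T+U^T(A-z)^{-1}U$, the Schur complement formula gives
$$H=-M^{-1},\qquad s_B=s_A-(\det M)'/\det M.\tag6$$
A superscript $(l)$ means that the $l$th term of (2) is removed. For $l\ne l'$,
$$H_{ll}=\frac{-1}{t_l+u_l^TG^{(l)}u_l},\quad Gw_l=-H_{ll}G^{(l)}u_l,\quad H_{ll'}=H_{ll}H^{(l)}_{l'l'}\,u_l^TG^{(ll')}u_{l'}.\tag7$$

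We use three groups of standard facts.

**(F1)** We have $\|G\|\le1/\operatorname{Im}z$ and $\|G\|_F^2=\operatorname{Im}s_B/\operatorname{Im}z$. A rank-one perturbation, or deletion of a row and its column, changes $s_B$ by at most $1/\operatorname{Im}z$.

**(F2)** For independent spherical or Gaussian $u,u'$, both $\|u^TPu-\operatorname{Tr}P\|_p$ and $\|u^TPu'\|_p$ are at most $C_p\|P\|_F$. For independent centered $X_a$ with bounded $q$th moments, $q\ge2$, we have $\|\sum_ac_aX_a\|_q\le C(\sum_a|c_a|^2)^{1/2}$ and $\|\sum_{a\ne b}P_{ab}X_aX_b\|_q\le C\|P\|_F$ [18, Appendix B].

**(F3)** Holomorphic maps $s:\mathbb C^+\to\mathbb C^+$ do not increase hyperbolic distance. In particular, $|s(x+\mathrm i\eta)|\le(\eta'/\eta)|s(x+\mathrm i\eta')|$ for $\eta'\ge\eta$. If a sequence of such maps tends to $m$ on a set with an accumulation point in $\mathbb C^+$, it does so locally uniformly. Locally uniform convergence implies vague convergence of the representing measures.

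By (F3) and compactness, there are a finite set $\mathcal T\subset[1/2,1]$ containing $1$ and a number $0<\varepsilon_0\le\operatorname{Im}m/2$ with the following property. On the event
$$\mathcal G_L=\{|s_B(\mathrm i\tau L)-m|\le\varepsilon_0\text{ for all }\tau\in\mathcal T\},$$
each of $(-L,0)$ and $(0,L)$ contains at least $cL$ eigenvalues. Thus, for $L$ large and $|j|\le J$,
$$|\lambda_j|\le L\quad\text{and}\quad y_{jl}^2\le2L\operatorname{Im}H_{ll}(\mathrm iL)\qquad\text{on }\mathcal G_L.\tag8$$

Limits in law may be checked along subsequences. We may therefore assume that a random flat noise matrix is almost surely flat, and condition on it.

### B. Five lemmas

**Lemma 8.** *Let $\mathcal K\subset\mathbb C^+$ be compact and $p\ge1$. In the spherical and Gaussian models, for $z=\mathrm iL$ with $L\ge L_0$,*
$$\Big\|\mathbf 1\{s_B(z)\in\mathcal K\}\Big(H_{ll'}+\frac{\delta_{ll'}}{t_l+s_B(z)}\Big)\Big\|_p\le CL^{-1/2}.$$
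*The constants $C$ and $L_0$ depend only on $\mathcal K,p,\theta_*$.*

**Lemma 9.** *Consider the spherical or Gaussian model with $r\to\infty$.*

*(a) Let $A$ be deterministic and flat on the scale $r$. For all $\varepsilon,p,K>0$ there is $C=C(\varepsilon,p,K,m,\theta_*)$ such that, for large $N$,*
$$\mathbb P(|s_B(\mathrm iL)-m|>\varepsilon)\le CL^{-p},\qquad1\le L\le Kr.$$
*In particular, $B$ is flat on every scale $\ell\le r$ with $\ell\to\infty$.*

*(b) If $B$ is flat on the scale $r$, then so is $A$, with the same value.*

*Proof of Lemmas 8 and 9.* See Appendix D.

**Lemma 10.** *Let the unscaled matrix $A$ satisfy (i)–(iii), with $\sup\mathbb E|W_{ab}|^q<\infty$ for some $q\ge2$. Uniformly for $x$ in a compact subset of $(-2,2)$,*
$$\mathbb P\big(|(m_A-m_{sc})(x+\mathrm iL/N)|>\varepsilon\big)\le C_\varepsilon L^{-q/2},\qquad1\le L\le N,$$
*and $N^{-1}\sum_a|(A-x-\mathrm i/N)^{-1}_{aa}|^2$ is tight.*

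*Proof.* See Appendix E. The case $q=2$ needs only (i)–(iii).

**Lemma 11.** *Let $D$ be a random symmetric matrix of size at most $N$ such that*
$$\lim_{L\to\infty}\limsup_{N\to\infty}\mathbb P(|s_D(\mathrm iL)-m|>\varepsilon)=0\quad\text{for all }\varepsilon>0.\tag9$$
*Let $Y$ be independent of $D$ and have a fixed number of columns. Let its entries be independent and centered, with variance one and uniformly integrable squares. Assume that $Y$ is Gaussian or that $N\sum_a|(D-\mathrm i)^{-1}_{aa}|^2$ is tight. Put $M=T_N(z)+Y^T(D-z)^{-1}Y$, where $T_N$ is holomorphic and tends to a constant real symmetric matrix $T$, locally uniformly in probability.*

*Then $s_D$ is tight for locally uniform convergence on $\mathbb C^+$. Along any subsequence on which $s_D$ converges in law to some $s$, the pair $(s_D,M)$ converges in law to*
$$\Big(s,\ \ T+s(z)I+\sum_j\frac{\gamma_j\gamma_j^T-I}{d_j-z}\Big).\tag{10}$$
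*Here $\sum_j\delta_{d_j}$ is the representing measure of $s$, and the $\gamma_j$ are independent standard Gaussian vectors, independent of $s$. The limiting matrix is invertible on $\mathbb C^+$.*

*Proof.* See Appendix F.

Fix $k$ and let $\mathcal S(B)=(s_B,(H_{ll'})_{l,l'\le k})$, a random holomorphic function on $\mathbb C^+$. For two models with the same $\theta_1,\dots,\theta_k$, write $B\approx\tilde B$ if the bounded-Lipschitz distance between the laws of $\mathcal S(B)$ and $\mathcal S(\tilde B)$ tends to zero.

**Lemma 12.** *A Gaussian model $B$ with $r\to\infty$, whose noise is flat on the scale $r$, obeys the Gaussian overlap law. Tightness of $\Lambda$ and (3) then also hold for every model $\tilde B\approx B$.*

*Proof.* See Appendix B.

### C. The limit law in Theorem 5

Assume (a) and condition on $A$. For $k\le n\le r/2$ put
$$D_n=A+\sum_{l>n}\theta_lu_lu_l^T,\qquad\tilde B_n=D_n+\sum_{l\le n}\theta_lY_lY_l^T,$$
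with independent standard Gaussian vectors $Y_l$. By Lemma 9(a), $D_n$ satisfies (9) for fixed $n$, and is flat on the scale $n$ if $n\to\infty$.

Realize $u_l=\sqrt NY_l/\|Y_l\|$ for $l\le n$. Then $B$ is obtained from $\tilde B_n$ by replacing $t_l$ with $t_l\|Y_l\|^2/N$. Passing between $u_l$ and $Y_l$ multiplies the entries of $H$ by factors tending to one.

For fixed $n$, apply Lemma 11 and (6) along subsequences on which $t_1,\dots,t_n$ converge. They give $B\approx\tilde B_n$. Hence $B\approx\tilde B_{n_N}$ for some sufficiently slow $n_N\to\infty$, and Lemma 12 applies.

Under (b), absorb the terms $l>\ell$ into the noise. By Lemma 9(b), the resulting model of rank $\ell$ satisfies (a).

### D. The limit law in Theorem 3

Take $k=r$ and $m=m_{sc}(x)$. Uniform $u_l$ correspond to Gaussian $X_l$. Write the matrix inverted in (5) with columns $X_l$ and parameters $t_l\|X_l\|^2/N$. As before, this changes $H$ only by factors tending to one.

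Fix $n$, and let $D_n$ be the top-left block of the scaled $A$ of size $N-n$. Multiply the rows and columns numbered $N-n+1,\dots,N$ by $N^{-1/2}$ and move them to the end. The matrix becomes
$$\begin{pmatrix}D_n-z&Y\\Y^T&-T_N(z)\end{pmatrix},\qquad T_N(z)\to\operatorname{diag}(t_1,\dots,t_r,x,\dots,x).$$
The entries of $Y$ are the $X_l(a)$ and the $W_{ab}$ with $a\le N-n<b$. They are independent of each other and of $D_n$. The operation multiplies the determinant by a constant and preserves the block $H$ of the inverse. So $\mathcal S(B)$ is again given by (6), with $s_{D_n}$ in place of $s_A$ and $M=T_N+Y^T(D_n-z)^{-1}Y$.

Choose nonzero numbers $x_N\to x$. Let $\tilde B_n$ be the Gaussian model with noise $D_n$ and the $r+n$ strengths $\theta_1,\dots,\theta_r,1/x_N,\dots,1/x_N$.

For $n=o(N)$, the unscaled minor is a Wigner matrix times a factor tending to one. Lemma 10 therefore verifies the hypotheses of Lemma 11, and $B\approx\tilde B_n$ for each fixed $n$. Choose $n_N\to\infty$ so slowly that this persists and $n_N=o(N)$. By Lemma 10, $D_{n_N}$ is flat on the scale $r+n_N$. Lemma 12 applies.

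### E. Moments

Consider the dyadic $L$ between a large constant and an upper value $L^*$, and decompose according to the smallest $L$ for which $\mathcal G_L$ holds. By (8), Lemma 8 and Hölder's inequality, for any $\delta\in(0,1)$,
$$\mathbb E|y_{jl}|^{2p}\le C+C\sum_LL^p\,\mathbb P(\mathcal G_{L/2}^c)^{1-\delta}+\mathbb E\big[|y_{jl}|^{2p};\mathcal G_{L^*}^c\big].$$

For Theorem 5, take $L^*\in[Kr,2Kr]$ with $K$ large. Then $\mathcal G_{L^*}$ holds surely for large $N$, by (F1). The sum is bounded for every $p$ by Lemma 9(a).

For Theorem 3, take $L^*\in[cN,2cN]$ with $c$ small. Lemma 10 and (F1) give $\mathbb P(\mathcal G_L^c)\le CL^{-q/2}$, and $y_{jl}^2\le CN$ always. The right side is therefore bounded for $1<p<q/2$ and $\delta$ small.

Uniform integrability now gives both moment statements. ∎

## Appendix B: Proof of Lemma 12

### A. An exact identity

**Lemma 13.** *In the Gaussian model with deterministic $A$, fix $z\in\mathbb C^+$ and $\kappa\ne l$. Put $g_j=(\lambda_j-z)^{-1}$ and*
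$$\mathcal D=\sum_{j,\nu}g_j\,(H_{l\nu}y_{j\kappa}-H_{\kappa\nu}y_{jl})\,\frac{\partial}{\partial y_{j\nu}}.$$
*Let $\chi$ be a bounded measurable function of the spectrum of $B$. Let $F(y)$ be smooth, with $F$ and $\nabla F$ of polynomial growth. Then*
$$\mathbb E[\chi\,\mathcal DF]=(t_\kappa-t_l)\,\mathbb E[\chi H_{\kappa l}F].\tag{11}$$

*Proof.* Consider the vector field
$$\dot u_\kappa=Gw_l,\qquad\dot u_l=-Gw_\kappa,$$
with the other columns of $U$ fixed. Its real and imaginary parts are smooth and grow at most linearly, so they generate global flows. The following computations are linear in the field and apply to both parts.

Let $\Xi=w_lw_\kappa^T-w_\kappa w_l^T$ and $\Gamma=G\Xi G$. Then $\Gamma^T=-\Gamma$ and
$$\dot B=G\Xi-\Xi G=\Gamma B-B\Gamma.$$
Thus the flows preserve the spectrum and transport eigenbases by $\dot v_j=\Gamma v_j$. Consequently
$$\dot y_{j\nu}=v_j^T(\dot w_\nu-\Gamma w_\nu)=v_j^T(H_{l\nu}Gw_\kappa-H_{\kappa\nu}Gw_l)=\mathcal Dy_{j\nu}.$$

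Next,
$$\operatorname{div}_{u_\kappa}(Gw_l)=-s_B\,w_\kappa^TGw_l-w_\kappa^TG^2w_l.$$
This expression is symmetric in $\kappa$ and $l$, so the field has zero divergence. The flows therefore preserve Lebesgue measure in $U$. They also preserve the uniform choice of eigenbasis, because they act on eigenbases by orthogonal matrices depending only on $U$.

Finally, the derivative of $\|U\|_F^2/2$ along the field is
$$u_\kappa^TGw_l-u_l^TGw_\kappa=(t_\kappa-t_l)H_{\kappa l}.$$
The integral of $\chi Fe^{-\|U\|_F^2/2}$ is constant along the flows. Differentiating it gives (11). ∎

We will average (11) over $l$. Condition on the flat noise $A$ and let $n=\lfloor\sqrt r\rfloor$. For bounded deterministic real numbers $b_l$, put
$$Q=\frac1{r-n}\sum_{l>n}b_l\Big(\frac{w_lw_l^T}{|h_l|^2}-I\Big).$$

**Lemma 14.** *Fix a large $L$, and let $z=\mathrm iL$ and $\Omega=\{|s_B(z)-m|\le\operatorname{Im}m/2\}$. For large $N$ there is an event $\Omega'\subset\Omega$ with $\mathbb P(\Omega\setminus\Omega')\le CL^{-2}$, where $C$ does not depend on $L$, such that for fixed $i,j,\kappa$,*
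$$\mathbf 1_{\Omega'}\mathbf 1\{|\lambda_i|,|\lambda_j|\le L\}\big(|v_i^TQv_j|+|v_i^TQGw_\kappa|\big)\to0\quad\text{in probability}.$$

*Proof.* See Appendix C.

### B. Stein's equation

Fix a large $L_1$. Let $\chi$ be a function of the spectrum, bounded by one and vanishing outside $\mathcal G_{L_1}$. By (8) and Lemma 8, the $y_{jl}$ with $|j|\le J$ and $l\le r$ are uniformly bounded in $L^8$ on this event.

For $L\ge L_1$ and $\varepsilon<\operatorname{Im}m/2$, put $z=\mathrm iL$ and $\chi'=\chi\mathbf 1\{|s_B(z)-m|\le\varepsilon\}$. For a fixed real array $a$, let
$$f=\exp\Big(\mathrm i\sum_{|j|\le J,\ \nu\le k}a_{j\nu}\,y_{j\nu}/|h_\nu|\Big).$$
The constants below do not depend on $L$ or $\varepsilon$.

Fix $|i|\le J$ and $\kappa\le k$. For $l>n$,
$$\mathcal D(y_{il}f)=g_i(H_{ll}y_{i\kappa}-H_{\kappa l}y_{il})f+y_{il}\sum_{|j|\le J,\ \nu\le k}g_j(H_{l\nu}y_{j\kappa}-H_{\kappa\nu}y_{jl})\,\partial_{j\nu}f.$$
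Where $\chi'\ne0$ we have $-zg_j=1+O(1/L)$. On the same event, Lemma 8 gives $H_{\nu\nu'}=h_\nu\delta_{\nu\nu'}+O(\varepsilon+L^{-1/2})$ in $L^8$. Multiplying (11) by $-z$, we obtain
$$\mathbb E\chi'\Big[h_ly_{i\kappa}f-h_\kappa\sum_jy_{il}y_{jl}\,\partial_{j\kappa}f\Big]=-(t_\kappa-t_l)\,\mathbb E[\chi'zH_{\kappa l}y_{il}f]+O(\varepsilon+L^{-1/2}).$$

Divide by $|h_l|^2$ and average over $l>n$, using $h_l/|h_l|^2=-(t_l+\bar m)$. Let $\hat t$ be the average of these $t_l$. Let $Q_1$ and $Q_2$ be the matrices $Q$ with $b_l=1$ and $b_l=t_\kappa-t_l$, respectively. The result is
$$\mathbb E\chi'\big[-(\hat t+\bar m)y_{i\kappa}f-h_\kappa\partial_{i\kappa}f\big]=(t_\kappa-\hat t)\,\mathbb E[\chi'y_{i\kappa}f]+\mathbb E[\chi'\mathcal R]+O(\varepsilon+L^{-1/2}),\tag{12}$$
where
$$\mathcal R=h_\kappa\sum_j(v_i^TQ_1v_j)\,\partial_{j\kappa}f-z\,(v_i^TQ_2Gw_\kappa)\,f.$$

Writing $\mathcal R$ as an average over $l$ and using Lemma 8 gives $\|\chi'\mathcal R\|_2\le CL^{1/2}$. By Lemma 14, the contribution of $\Omega'$ to $\mathbb E[\chi'\mathcal R]$ tends to zero as $N\to\infty$. The contribution of $\Omega\setminus\Omega'$ is $O(L^{-1/2})$ by Cauchy–Schwarz.

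The terms containing $\hat t$ cancel in (12), and $-h_\kappa/(t_\kappa+\bar m)=|h_\kappa|^2$. After this cancellation, replacing $\chi'$ by $\chi$ costs at most $C_\varepsilon/L$, by Lemma 9(a). Letting $N\to\infty$, then $L\to\infty$, then $\varepsilon\to0$, we find
$$\mathbb E\chi\big[y_{i\kappa}f-|h_\kappa|^2\partial_{i\kappa}f\big]\to0.$$

The functions $\Phi_N(a)=\mathbb E[\chi f]$ have uniformly bounded first and second derivatives. The last display says that each limit point solves $\nabla\Phi=-a\Phi$. Hence
$$\Phi_N(a)-\Phi_N(0)e^{-|a|^2/2}\to0.$$
By Lemma 9(a), $\limsup_N\mathbb P(\mathcal G_{L_1}^c)\to0$ as $L_1\to\infty$. This proves (3), and (8) gives tightness of $\Lambda$.

### C. Passage to other models

By Lemma 9(a) and (F1), $B$ satisfies (9) after any fixed number of terms is removed. Lemma 11 and (6) then show that $\mathcal S(B)$ is tight. We claim that every limiting eigenvalue configuration is almost surely simple and avoids $0$.

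Put $\phi=t_1+u_1^TG^{(1)}u_1$, so that $H_{11}=-1/\phi$ and $s_B=s_{B^{(1)}}-\phi'/\phi$. Pass to a joint subsequential limit. By (10), the limiting $\phi$ is meromorphic, and its poles are exactly the limiting eigenvalues of $B^{(1)}$. Its zeros are simple because it maps $\mathbb C^+$ to itself.

The limits of the $y_{j1}$ are nondegenerate Gaussians, hence nonzero. So every limiting eigenvalue of $B$ is a pole of $H_{11}$, that is, a zero of $\phi$. It is therefore not a limiting eigenvalue of $B^{(1)}$, and the formula for $s_B$ shows that its multiplicity is one. Also $\mathbb P(\phi(0)=0)=0$, as one sees by conditioning on $s$ and all but one $\gamma_j$ in (10). This proves the claim.

The function $\mathcal S$ determines continuously the measures $\sum_j\delta_{\lambda_j}$ and $\sum_jy_jy_j^T\delta_{\lambda_j}$, where $y_j=(y_{jl})_{l\le k}$. These in turn determine $(\lambda_j,y_jy_j^T)_{|j|\le J}$ continuously at configurations that are simple, avoid $0$, and have infinitely many points on both sides. The signs of the $y_j$ are independent and uniform. Hence any $\tilde B\approx B$ has the same subsequential limits of $(\Lambda,\xi)$ as $B$. ∎

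## Appendix C: Proof of Lemma 14

Let $A'=A+\sum_{l>n}\theta_lu_lu_l^T$, and let $\mathcal F$ be generated by the $u_l$ with $l>n$. We work in an eigenbasis of $A'$, with eigenvalues $d_a$, and put $\psi_a=n^2/(n^2+d_a^2)$.

We first show that $Q$ is small on average over the eigenvectors of $A'$. We then show that the first $n$ terms of (2) spread each eigenvector of $B$ over enough of them.

### A. The averaged bound

We claim that, in probability,
$$\frac1n\sum_{a,b}\psi_a\psi_bQ_{ab}^2\to0,\qquad\frac1n\sum_a\psi_a|Q_{aa}|\to0.\tag{13}$$
In this subsection $G,H,s$ refer to $A'$, at $z=\mathrm in$ unless indicated otherwise.

By Lemma 9(a), $A'$ is flat on the scale $n$. So for some $\varepsilon_N\to0$, the event $\Omega_0=\{|s-m|+n|s'|\le\varepsilon_N\}$ has probability tending to one.

Let $\tilde G$ be any of $G$, $G^{(l)}$, $G^{(ll')}$, with trace $\tilde s$. By (F1) and Cauchy's formula, $\Omega_0$ is contained in
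$$\tilde\Omega=\{|\tilde s-m|+n|\tilde s'|\le\varepsilon_N+C/n\},$$
which is independent of the removed vectors. On $\tilde\Omega$, for bounded $\alpha\in\mathbb C$,
$$n\|\operatorname{Im}(\alpha\tilde G)\|_F^2=\tfrac12|\alpha|^2\operatorname{Im}\tilde s-\tfrac n2\operatorname{Re}(\alpha^2\tilde s')=\tfrac12|\alpha|^2\operatorname{Im}m+o(1).\tag{14}$$

Put $\Psi=n\operatorname{Im}G=\operatorname{diag}(\psi_a)$ and $\hat w_l=w_l/|h_l|$. Then $\sum_{a,b}\psi_a\psi_bQ_{ab}^2=\operatorname{Tr}\Psi Q\Psi Q$ equals
$$\frac1{(r-n)^2}\sum_{l,l'>n}b_lb_{l'}\Big[(\hat w_l^T\Psi\hat w_{l'})^2-\|\Psi\hat w_l\|^2-\|\Psi\hat w_{l'}\|^2+\|\Psi\|_F^2\Big].\tag{15}$$
For $l\ne l'$, equation (7), (F2) and Lemma 8 give
$$\Psi w_l=-n\operatorname{Im}(h_lG^{(l)})u_l+o(\sqrt n),$$
$$w_l^T\Psi w_{l'}=n\,u_l^T\operatorname{Im}(h_lh_{l'}G^{(ll')})u_{l'}+o(\sqrt n).$$
The errors are in $L^2(\Omega_0)$, uniformly in $l,l'$.

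The main terms are $O(\sqrt n)$ in $L^4(\tilde\Omega)$. Replacing $\Omega_0$ by $\tilde\Omega$ therefore changes their second moments by $o(n)$. Now integrate out the removed vectors and use (14). On $\Omega_0$, each of the four squares in (15) has expectation $\frac n2\operatorname{Im}m+o(n)$, and the leading terms cancel.

The terms with $l=l'$ contribute $O(n^2/r)=O(1)$ in expectation, by Lemma 8. Thus the nonnegative quantity (15) has expectation $o(n)$ on $\Omega_0$. This proves the first limit in (13).

For the second limit, fix $K$. The number of $a$ with $|d_a|\le Kn$ is at most $2Kn\operatorname{Im}s(\mathrm iKn)$. Their contribution tends to zero by Cauchy–Schwarz and the first limit. For the other $a$, we have $\psi_a/n\le\frac2K\operatorname{Im}(d_a-\mathrm iKn)^{-1}$. Their contribution is thus at most
$$\frac CK\Big(\operatorname{Im}s(\mathrm iKn)+\frac1{r-n}\sum_{l>n}\operatorname{Im}H_{ll}(\mathrm iKn)\Big).$$
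By Lemma 8 this is at most $C'/K$ with probability tending to one. Letting $K\to\infty$ proves (13).

### B. Spreading

Now $G$ and $H$ refer to $B$ at $z=\mathrm iL$, and $n\ge L$. Condition on $\mathcal F$, and regard $B$ as a Gaussian model with noise $A'$ and rank $n$. Let $\hat H=(H_{ll'})_{l,l'\le n}$, and let $\gamma_a\in\mathbb R^n$ be the $a$th row of $(u_1,\dots,u_n)$.

For a matrix $P\ge0$ with eigenvalues $\mu_1\ge\mu_2\ge\dots$, write $\sigma_j(P)=\sum_{i\ge j}\mu_i$. By Lemma 8, on $\Omega$ we have
$$\operatorname{Tr}\operatorname{Im}\hat H\ge2cn-O(nL^{-1/2}),\qquad\|\hat H\|_F=O(nL^{-1/2}),$$
where the $O$-terms are in $L^4$. Hence the event
$$\Omega'=\Omega\cap\{\sigma_{35}(\operatorname{Im}\hat H)\ge cn\}$$
satisfies $\mathbb P(\Omega\setminus\Omega')\le CL^{-2}$.

Let $s^{[a]}$ and $\hat H^{[a]}$ belong to the model with coordinate $a$ deleted. By (6), $\hat H-\hat H^{[a]}$ has rank at most one, so its imaginary part has rank at most two. Therefore $\Omega'$ is contained in the event
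$$\{|s^{[a]}-m|\le\tfrac34\operatorname{Im}m,\ \ \sigma_{33}(\operatorname{Im}\hat H^{[a]})\ge cn\},$$
which is independent of $\gamma_a$.

Put $\beta_a=\gamma_a^T\hat H^{[a]}\gamma_a$. On this event, Lemma 8 bounds the entries of $\hat H^{[a]}$ in $L^{16}$. Together with (F2) and the negative moment bound (17) below, this gives, in $L^{16}$,
$$\beta_a=O(n),\qquad1/\operatorname{Im}\beta_a=O(1/n),\qquad(\hat H^{[a]}\gamma_a)_\kappa=O(\sqrt n).$$

Taking the Schur complement at coordinate $a$ in (5), we get
$$G_{aa}=\frac1{d_a-z-\beta_a},\qquad(Gw_\kappa)_a=-G_{aa}(\hat H^{[a]}\gamma_a)_\kappa.$$
In particular,
$$\operatorname{Im}G_{aa}=|G_{aa}|^2(L+\operatorname{Im}\beta_a),\qquad(n+|d_a|)|G_{aa}|\le1+\frac{n+L+|\beta_a|}{\operatorname{Im}\beta_a}.$$
Set $\pi_a=2L\operatorname{Im}G_{aa}+|(Gw_\kappa)_a|^2$. Hölder's inequality yields
$$\mathbb E[\mathbf 1_{\Omega'}\pi_a^2\mid\mathcal F]\le C_L(\psi_a/n)^2.\tag{16}$$

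### C. Random signs

Let $v'$ be $v_j$ or $Gw_\kappa$. If $|\lambda_i|,|\lambda_j|\le L$, then both $v_i(a)^2$ and $|v'(a)|^2$ are at most $\pi_a$.

Multiply the rows $\gamma_a$ by independent uniform signs $\epsilon_a$. This preserves their conditional law. It leaves the spectrum, $\Omega'$, $\pi_a$ and $Q$ unchanged, and multiplies $v_i(a)$ and $v'(a)$ by $\epsilon_a$. Separating the diagonal terms and computing the variance of the rest, we find
$$\mathbb E_\epsilon\Big|\sum_{a,b}\epsilon_a\epsilon_bv_i(a)Q_{ab}v'(b)\Big|\le\sum_a\pi_a|Q_{aa}|+\Big(2\sum_{a,b}\pi_a\pi_bQ_{ab}^2\Big)^{1/2}.$$
By (16), the conditional expectation given $\mathcal F$ of the quantity in Lemma 14 is at most
$$\frac{C_L}n\sum_a\psi_a|Q_{aa}|+\frac{C_L}n\Big(\sum_{a,b}\psi_a\psi_bQ_{ab}^2\Big)^{1/2}.$$
This tends to zero in probability by (13). ∎

## Appendix D: Proof of Lemmas 8 and 9

### A. Lemma 8

Let $\gamma$ be a standard Gaussian vector, $P\ge0$, and $j>2p$ an integer. Then
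$$\|(\gamma^TP\gamma)^{-1}\|_p\le C/\sigma_j(P).\tag{17}$$
To see this, lower the first $j-1$ eigenvalues of $P$ to $\mu_j$. The new trace $\sigma$ is at least $\sigma_j(P)$, and every eigenvalue is now at most $\sigma/j$. Concavity of the logarithm gives $\mathbb Ee^{-t\gamma^TP\gamma}\le(1+2t\sigma/j)^{-j/2}$. Integrating against $t^{p-1}dt$ proves (17). For spherical vectors the same bound holds with $j>4p$, by writing $u=\sqrt N\gamma/\|\gamma\|$ and using Hölder's inequality.

Suppose that $s_B\in\mathcal K$ and $L$ is large. By (F1), $s_{B^{(l)}}$ and $s_{B^{(ll')}}$ lie in slightly larger compact subsets of $\mathbb C^+$. These larger events are independent of the removed vectors.

On them, $\operatorname{Im}G^{(l)}$ has trace at least $c$ and norm at most $1/L$. By (7), $|H_{ll}|\le1/(u_l^T\operatorname{Im}G^{(l)}u_l)$, so (17) bounds any prescribed moment of $H_{ll}$. The same applies to $H^{(l)}_{l'l'}$. By (F1) and (F2), both $u_l^TG^{(l)}u_l-s_B$ and $u_l^TG^{(ll')}u_{l'}$ are $O(L^{-1/2})$ in every $L^p$. Substitution in (7) proves the lemma. ∎

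### B. Lemma 9

Let $A$ be any deterministic matrix and let $z=\mathrm iL$ with $1\le L\le Kr$. Put $\hat\omega=z-\sum_l(t_l+s_B(z))^{-1}$. We first show that
$$\mathbb P\big(s_B(z)\in\mathcal K,\ |s_B(z)-s_A(\hat\omega)|>\varepsilon\big)\le CL^{-p},\tag{18}$$
with $C$ independent of $A$. We may take $L$ large, and we work on $\{s_B(z)\in\mathcal K\}$. There $\hat\omega/r$ lies in the interior of a fixed compact set $\mathcal K'\subset\mathbb C^+$, at a fixed positive distance from its boundary.

For $\zeta\in\mathbb C^+$ put
$$R(\zeta)=r(A-r\zeta)^{-1},\qquad e_l(\zeta)=u_l^TG^{(l)}R(\zeta)u_l-\operatorname{Tr}GR(\zeta).$$
We have $\|R\|\le1/\operatorname{Im}\zeta$, and $G-G^{(l)}$ has rank one. Hence (F1) and (F2) give $e_l(\zeta)=O(L^{-1/2})$ in every $L^p$, locally uniformly in $\zeta$. By Cauchy's formula, the same bound holds for $\sup_{\mathcal K'}|e_l|$.

The resolvent identity and (7) give
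$$s_A(r\zeta)-s_B(z)=\Big(\zeta-\frac\omega r\Big)\operatorname{Tr}GR(\zeta)-\frac1r\sum_lH_{ll}e_l(\zeta),\qquad\omega=z+\sum_lH_{ll}.$$
By Lemma 8, $(\omega-\hat\omega)/r=O(L^{-1/2})$ in any prescribed $L^p$. Take $\zeta=\omega/r$, which removes the first term. For any $\delta>0$, outside an event of probability $CL^{-p}$, we obtain $|\omega-\hat\omega|\le\delta r$ and $|s_A(\omega)-s_B(z)|\le\delta$. For small $\delta$, (F3) then gives (18).

For (a), we may assume that $\varepsilon<\operatorname{Im}m/2$ and $K\ge4/\varepsilon$. If $Kr/2\le L\le Kr$, then (F1) and flatness give $|s_B(\mathrm iL)-m|\le\varepsilon$ surely for large $N$.

For smaller $L$, suppose that $|s_B(2\mathrm iL)-m|\le\varepsilon$. By (F3), $s_B(\mathrm iL)$ lies in a fixed compact set. Flatness then gives $|s_A(\hat\omega)-m|\le\varepsilon/2$ for large $N$. By (18), the probability that the bound holds at $2L$ and fails at $L$ is at most $CL^{-p}$. Summing over $L,2L,4L,\dots$ proves (a).

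For (b), pass to a subsequence on which $r^{-1}\sum_lh_l\to h\in\mathbb C^+$. Apply (18) at $z=\mathrm i\tau r$, conditionally on $A$. With (F3), it gives $s_A(r(\mathrm i\tau+h))\to m$ in probability for every $\tau>0$. By (F3) again, $A$ is flat. ∎

## Appendix E: Proof of Lemma 10

Here $A$ is unscaled and $G=(A-z)^{-1}$. Superscripts denote deleted rows and columns, and $m^{(S)}=N^{-1}\operatorname{Tr}G^{(S)}$.

### A. A small-ball bound

Let $X$ be a vector of distinct off-diagonal entries of a row of $W$, and let $0\le P\le I$ be deterministic. Then
$$\mathbb P(X^TPX\le c\operatorname{Tr}P)\le Ce^{-c\operatorname{Tr}P}.\tag{19}$$
Indeed, (i)–(iii) give $\delta_0>0$ such that $|\mathbb Ee^{\mathrm itX_b}|\le e^{-t^2/4}$ for $|t|\le\delta_0$. Let $\varphi(t)=\min\{|t|,(\delta_0-|t|)_+\}$, let $\gamma\sim\mathcal N(0,P)$, and put $V=(\sum_b\varphi(\gamma_b)^2)^{1/2}$. Then
$$\mathbb Ee^{-X^TPX/2}=\mathbb Ee^{\mathrm i\gamma^TX}\le\mathbb Ee^{-V^2/4}.$$
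Since $P_{bb}\le1$, we have $\mathbb EV^2\ge c\operatorname{Tr}P$. Also, $V$ is a 1-Lipschitz function of a standard Gaussian vector. Gaussian concentration bounds the right side by $Ce^{-c\operatorname{Tr}P}$, and Markov's inequality gives (19).

### B. Induction on the scale

Let $z=x+\mathrm i\eta$ with $\eta=L/N$. We may take $L$ large and $\varepsilon$ small.

For $1/2<\eta\le1$, the semicircle law under Lindeberg's condition [19, Theorem 2.9] gives $\mathbb Em_A-m_{sc}\to0$ uniformly. Azuma's inequality, applied row by row with (F1), makes the failure probability at most $Ce^{-cN}$.

Let $\eta\le1/2$. Let $\mathcal E$ be the event that $|m_A-m_{sc}|\le\varepsilon$ at all points $x+\mathrm i2^j\eta$ with $j\ge1$ and $2^j\eta\le1$. By dyadic summation, it suffices to prove
$$\mathbb P(\mathcal E,\ |m_A(z)-m_{sc}(z)|>\varepsilon)\le CL^{-q/2}.\tag{20}$$

On $\mathcal E$, the values of $m_A$ at these points and at $z$ lie in a fixed compact set $\mathcal K\subset\mathbb C^+$, by (F3). For $|S|\le2$, let $\mathcal E^S$ be the event that the corresponding values of $m^{(S)}$ lie within $|S|/L$ of $\mathcal K$. Then $\mathcal E\subset\mathcal E^a\subset\mathcal E^{ab}$, and $\mathcal E^S$ is independent of the rows in $S$.

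Apply (19) to row $a$, with $P=\eta'\operatorname{Im}G^{(a)}(x+\mathrm i\eta')$ and $\eta'=2^j\eta$. The Schur formula gives $|G_{aa}(x+\mathrm i\eta')|\le N\eta'/(X^TPX)$. With (F3), we obtain
$$\mathbb P(\mathcal E^a,\ |G_{aa}(z)|>C_12^j)\le Ce^{-c2^jL},\qquad j\ge0.$$
For $2^j\eta>1$ this is trivial, since $|G_{aa}|\le1/\eta$. The same argument applies to $G^{(a)}_{bb}$. Writing $[w]=|w|\mathbf 1\{|w|>C_1\}$, we conclude that
$$\mathbb E\,\mathbf 1_{\mathcal E^a}\big([G_{aa}]^2+[G^{(a)}_{bb}]^2\big)\le Ce^{-cL}.\tag{21}$$

Next, $1/G_{aa}=-z-m_A-\Delta_a$, where
$$\Delta_a=-A_{aa}+m^{(a)}-m_A+\frac1N\sum_{b\ne c}W_{ab}G^{(a)}_{bc}W_{ac}+\frac1N\sum_b(W_{ab}^2-1)G^{(a)}_{bb}$$
and the sums omit $a$. Fix a small $\delta$. By (iii), we can write $W_{ab}^2-1=\alpha_{ab}+\beta_{ab}$, where both terms are centered functions of $W_{ab}$, $|\alpha_{ab}|\le C_\delta$, and $\mathbb E|\beta_{ab}|\le\delta^3$.

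Call row $a$ *heavy* if one of
$$|A_{aa}|,\qquad N^{-1}\sum_{b<a}|\beta_{ab}|,\qquad N^{-1}\sum_{b>a}|\beta_{ab}|$$
exceeds $\delta$. Each of these three families is independent across $a$, and for large $N$ each event has probability at most $\delta^2$. By Hoeffding's inequality, there are at most $3\delta N$ heavy rows, except with probability $Ce^{-cN}$.

For any other row, $|\Delta_a|\le C\delta+\Delta'_a$, where $C$ does not depend on $\delta$ and
$$\Delta'_a=\frac1L+\frac1N\Big|\sum_{b\ne c}W_{ab}G^{(a)}_{bc}W_{ac}\Big|+\frac1N\Big|\sum_b\alpha_{ab}G^{(a)}_{bb}\Big|+\frac1N\sum_b|\beta_{ab}|[G^{(a)}_{bb}].$$
On $\mathcal E^a$ we have $\|G^{(a)}\|_F/N\le CL^{-1/2}$. So (F2) and (21) give $\mathbb P(\mathcal E^a,\ \Delta'_a>\delta)\le C_\delta L^{-q/2}$.

On $\mathcal E$,
$$\Big|G_{aa}+\frac1{z+m_A}\Big|\le C\min\{1,|\Delta_a|\}+C[G_{aa}].$$
Average over $a$, and apply Markov's inequality to $N^{-1}\sum_a(\mathbf 1\{\Delta'_a>\delta\}+[G_{aa}])$. On $\mathcal E$, except with probability $C_\delta L^{-q/2}$, we get
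$$|m_A-m_{sc}|\,|m_A-1/m_{sc}|=|m_A^2+zm_A+1|\le C\delta.$$
The second factor is at least $c$, because $\operatorname{Im}m_A\ge c$ and $\operatorname{Im}(1/m_{sc})<0$. Choosing $\delta$ small proves (20).

Finally, (21) bounds $\mathbb E\,\mathbf 1_{\mathcal E}N^{-1}\sum_a|G_{aa}(z)|^2$, while $\mathbb P(\mathcal E^c)\le C/L$. Since $|G_{aa}(x+\mathrm i/N)|\le L|G_{aa}(z)|$ by (F3), the tightness claim follows. ∎

## Appendix F: Proof of Lemma 11

Tightness of $s_D$ follows from (9) and (F3). Any limit $s$ satisfies $s(\mathrm iL)\to m$ in probability. Hence $s$ has no linear term, and its representing measure is a locally finite counting measure with infinitely many points.

By Skorokhod's representation and conditioning, it suffices to treat deterministic $D$ with $s_D\to s$. In the non-Gaussian case we may also assume that $\sum_a|(D-\mathrm i)^{-1}_{aa}|^2=O(1/N)$.

Write $D=\sum_jd_j\omega_j\omega_j^T$ and $\gamma_j=Y^T\omega_j$. Fix $z$, and take $K\ge2|z|$ such that $\pm K$ are not limiting eigenvalues. Then
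$$Y^T(D-z)^{-1}Y=s_DI+\sum_{|d_j|\le K}\frac{\gamma_j\gamma_j^T-I}{d_j-z}+\big(Y^TRY-(\operatorname{Tr}R)I\big),$$
where
$$R=\sum_{|d_j|>K}\frac{\omega_j\omega_j^T}{d_j-z},\qquad\|R\|_F^2\le\frac{8\operatorname{Im}s_D(\mathrm iK)}K.$$
The last bound tends to zero as $N\to\infty$ and then $K\to\infty$.

For Gaussian $Y$, the $\gamma_j$ are independent standard Gaussian vectors, and the remainder is $O(\|R\|_F)$ in $L^2$.

For general $Y$ and $|d_j|\le K$, we have
$$\omega_j(a)^2\le(1+K^2)\operatorname{Im}(D-\mathrm i)^{-1}_{aa}=O(N^{-1/2}).$$
By Lindeberg's theorem, these finitely many $\gamma_j$ converge jointly to independent standard Gaussian vectors. In the remainder, the products of distinct entries of $Y$ contribute $O(\|R\|_F)$ in $L^2$. The other terms are $\sum_a(Y_{al}^2-1)R_{aa}$. Since
$$\Big|\frac{\mathbf 1\{|d|>K\}}{d-z}-\frac1{d-\mathrm i}\Big|\le\frac{C_{K,z}}{1+d^2},$$
we have $|R_{aa}|\le C_{K,z}|(D-\mathrm i)^{-1}_{aa}|$. Thus $\sum_a|R_{aa}|=O(1)$ and $\sum_a|R_{aa}|^2\to0$. Truncation and uniform integrability show that $\sum_a(Y_{al}^2-1)R_{aa}\to0$ in $L^1$.

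This proves convergence to (10) jointly at any finite set of points $z$. By (F3), applied to the quadratic forms of $Y^T(D-z)^{-1}Y$, the convergence holds in the locally uniform topology.

The imaginary part of the limiting matrix is $\sum_j\gamma_j\gamma_j^T\operatorname{Im}(d_j-z)^{-1}$. It is positive definite because there are infinitely many points. So the limiting matrix is invertible. ∎
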